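\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\RV}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Converse limit theorems for occupation times of\\ alternating renewal processes with dependent sojourn times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small\noindent
{\bf Abstract}\:\:
Let $\alpha(t)$ be the time spent in a set during $[0,t]$ by a process whose successive sojourn times in the set and in its complement are independent copies of a pair $(D,U)$ of positive, arbitrarily dependent random variables. We ask what convergence in distribution of $\alpha(t)/b(t)$, without centering, implies about $(D,U)$. A nondegenerate limit requires $b(t)$ to be asymptotically linear or $o(t)$. In the linear regime we extend Lamperti's theorem, giving a necessary and sufficient condition and all limit laws. If the limit is neither constant nor Bernoulli, then $(D,U)$ is jointly regularly varying, and the limit determines its index and spectral measure. In the sublinear regime a nonzero limit still forces the truncated mean of $D$ to vary regularly, but the analogue of the Darling--Kac converse fails. For every tail index $\gamma\in(0,1)$ of $D$ we construct a dependent pair for which $\alpha(t)/b(t)$ has a nondegenerate limit, although neither $\log b(t)/\log t$ nor $\log\Pb(U>t)/\log t$ converges. We apply the linear criterion to a L\'evy model with two regimes.
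}\end{quotation}

\section{Introduction}

Let $X(\cdot)$ be a process that moves back and forth between two complementary sets $A$ and $B$, starting in $A$. Its sojourn times in $A$ are $D_1,D_2,\ldots$, and those in $B$ are $U_1,U_2,\ldots$. Following Starreveld, Bekker and Mandjes \cite{SBM}, we take the pairs $(D_i,U_i)$ to be independent copies of a pair $(D,U)$ of positive random variables, and allow any dependence between $D$ and $U$. Such dependence arises when a level is crossed by a jump, because the overshoot links the two sojourns. Our subject is the \emph{occupation time}
\[
\alpha(t)=\int_0^t 1_{\{X(s)\in A\}}\,\dd s .
\]

Limit theorems for this model start from assumptions on $(D,U)$, such as the finite variances in \cite{SBM}. We ask the reverse question: \emph{if $\alpha(t)/b(t)$ converges in distribution for some deterministic $b(t)>0$, what must $(D,U)$ look like?} In the classical settings the answer is that regular variation is necessary. Dependence opens another possibility: an irregular marginal might be compensated by a dependence structure that changes with the scale. Whether this can happen turns out to depend on the normalization.

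\paragraph{Scope \& contributions}
We first show that a nondegenerate limit can only occur if $b(t)$ is asymptotically linear or $b(t)=o(t)$ (Theorem~\ref{thm:norm}).

For $b(t)=t$ we give a necessary and sufficient condition for convergence (Theorem~\ref{thm:lin}). If the limit is neither constant nor Bernoulli, no compensation is possible. The pair $(D,U)$ must then be jointly regularly varying, and its index and spectral measure can be read off from the limit law.

For $b(t)=o(t)$ the two sojourn times play different roles (Theorem~\ref{thm:sub}). A nonzero limit forces $\E\min(D,t)$ to vary regularly with an index $1-\gamma$, where $0<\gamma\le1$. If $\gamma=1$, or if $D$ and $U$ are independent, then $\E\min(U,t)$ varies regularly too. For every $\gamma<1$, however, we construct a dependent pair for which a nondegenerate limit exists while $U$ does not even have a logarithmic tail exponent (Theorem~\ref{thm:counter}).

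In the sublinear regime we obtain a necessary and sufficient condition only when $\E\min(U,t)$ varies regularly. Centered occupation times are not considered.

\paragraph{Relation to existing literature}
There are two classical converse theorems. Lamperti \cite{Lam} characterized the convergence of $\alpha(t)/t$ when $A$ and $B$ are separated by a regeneration state, so that each excursion lies on one side. For diffusions see \cite{Wat}, and for infinite ergodic transformations with a similar separation property see \cite{SY}. Darling and Kac \cite{DK} treated a situation that corresponds here to $\E D<\infty$. They showed that a nondegenerate limit under any normalization forces regular variation and is of Mittag-Leffler type; see also \cite[Section 8.11]{BGT}. Kesten \cite{Kes} studied such questions for Markov and semi-Markov chains.

Direct limit theorems are due to Tak\'acs, for independent sojourn times \cite{Tak59} and for i.i.d.\ pairs \cite{Tak74}; a recent account of the independent case is \cite{Aki}. The dependent model is also closely related to coupled continuous-time random walks, whose limits under joint domain-of-attraction assumptions are found in \cite{BMS,JKMS,SH}. The sufficiency statements below are therefore known in substance, and are proved for completeness. Theorem~\ref{thm:sub}(ii) adapts the argument of \cite{DK}. To our knowledge, the dichotomy for $b$, the necessity statements under arbitrary dependence, and the counterexample are new.

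\paragraph{Organization}
Section~\ref{sec:model} sets up the model and a L\'evy example, and Section~\ref{sec:results} states the results. They are proved in Sections~\ref{sec:pnorm}--\ref{sec:plevy}, in the order in which they are stated. Three auxiliary lemmas are placed in an appendix.

\section{Model and Applications}\label{sec:model}

\subsection{Model description}

Throughout, $0<D,U<\infty$ almost surely. We write $T=D+U$, $X_n=D_1+\dots+D_n$ and $Y_n=U_1+\dots+U_n$. Convergence in distribution is denoted by $\Rightarrow$, and limits are finite unless stated otherwise. A limit $\xi$ is \emph{nonzero} if $\Pb(\xi>0)>0$. By $\ee$ we denote a unit exponential variable independent of everything else. For a positive random variable $Z$ put
\[
M_Z(t)=\E\min(Z,t),\qquad \varphi_Z(s)=1-\E e^{-sZ},\qquad\text{and let}\quad \varphi(s,q)=1-\E e^{-sD-qU}.
\]

\paragraph{Regular variation}
For $0\le\rho\le1$ we write $Z\in\RV_\rho$ if $M_Z$ is regularly varying at infinity with index $1-\rho$. The class $\RV_1$ contains all $Z$ with finite mean. By Karamata's Tauberian theorem \cite[Thm.\ 1.7.1, Cor.\ 8.1.7]{BGT}, $Z\in\RV_\rho$ if and only if $\varphi_Z$ is regularly varying at $0$ with index $\rho$, and then $\varphi_Z(1/t)\sim\Gamma(2-\rho)M_Z(t)/t$. For $\rho<1$ this is also equivalent to regular variation of $\Pb(Z>t)$ with index $-\rho$, and then $\varphi_Z(1/t)\sim\Gamma(1-\rho)\Pb(Z>t)$.

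Since $\varphi_D(s)+\varphi_U(q)-\varphi(s,q)=\E[(1-e^{-sD})(1-e^{-qU})]$, we have
\begin{equation}\label{eq:sandwich}
\max\{\varphi_D(s),\varphi_U(q)\}\le\varphi(s,q)\le\varphi_D(s)+\varphi_U(q).
\end{equation}
If $D$ and $U$ are independent, or if one of them is in $\RV_1$, then
\begin{equation}\label{eq:add}
\varphi(s,q)\sim\varphi_D(s)+\varphi_U(q)\qquad\text{as } s,q\downarrow0 .
\end{equation}
The first case is immediate. The second follows from the Cauchy--Schwarz inequality, because $\E(1-e^{-sZ})^2=2\varphi_Z(s)-\varphi_Z(2s)$ is always at most $\varphi_Z(s)$, and is $o(\varphi_Z(s))$ for $Z\in\RV_1$.

\paragraph{A change of clock}
Define
\[
N(u)=\min\{n:Y_n>u\},\qquad V(u)=\E N(u)=\sum_{n\ge0}\Pb(Y_n\le u),\qquad S(u)=X_{N(u)} .
\]
The renewal function $V$ is unbounded and subadditive, and its jumps are at most $1$. We use the standard relations
\begin{equation}\label{eq:renewal}
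\frac{u}{1+u}\le\frac{V(tu)}{V(t)}\le1+u,\qquad \E N(u)^2\le2V(u)^2,\qquad \E V(\ee/q)=\frac1{\varphi_U(q)} .
\end{equation}
By Karamata's theorem, $U\in\RV_\rho$ if and only if $V$ is regularly varying with index $\rho$, and then $V(t)\varphi_U(1/t)\to1/\Gamma(1+\rho)$.

The epoch $u+S(u)$ is the last one at which the total time spent in $B$ equals $u$. Hence
\begin{equation}\label{eq:switch}
\alpha(t)\ge x\quad\Longleftrightarrow\quad S(t-x)\ge x,\qquad 0\le x\le t .
\end{equation}
Taking expectations in $1-e^{-sS(u)}=\sum_{n\ge0}1_{\{Y_n\le u\}}e^{-sX_n}(1-e^{-sD_{n+1}})$ gives
\begin{equation}\label{eq:f}
f(s,u):=1-\E e^{-sS(u)}=\varphi_D(s)\sum_{n\ge0}\E\big[e^{-sX_n};\,Y_n\le u\big],
\end{equation}
and therefore
\begin{equation}\label{eq:transform}
\int_0^\infty qe^{-qu}f(s,u)\,\dd u=\frac{\varphi_D(s)}{\varphi(s,q)},\qquad s,q>0 .
\end{equation}
This is an equivalent form of the double transform in \cite[Thm.\ 3.1]{SBM}. The sum in \eqref{eq:f} lies between $\E[N(u)e^{-sS(u)}]$ and $V(u)$. By Cauchy--Schwarz and \eqref{eq:renewal}, $\E[N(u)(1-e^{-sS(u)})]\le V(u)\sqrt{2f(s,u)}$. Thus, whatever the dependence between $D$ and $U$,
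\begin{equation}\label{eq:wald}
\big(1-\sqrt{2f(s,u)}\,\big)\,\varphi_D(s)V(u)\le f(s,u)\le\varphi_D(s)V(u).
\end{equation}

\subsection{A L\'evy model with two regimes}\label{sec:levy}

Let $A=(-\infty,0]$, $B=(0,\infty)$ and $X(0)=0$. While in the set $i\in\{A,B\}$, the process decreases at rate $1$ and jumps upwards according to a L\'evy measure $\Pi_i$. We assume that both regimes are critical, that is, $\int_0^\infty y\,\Pi_i(\dd y)=1$. The Laplace exponents are
\[
\chi_i(\theta)=\int_0^\infty(e^{-\theta y}-1+\theta y)\,\Pi_i(\dd y),
\]
and $\psi_i$ is the inverse of $\chi_i$. The process enters $B$ by a jump and returns to $A$ at the point $0$, so it fits our framework. For $\Pi_A=\Pi_B$ it is the net input of the storage model in \cite{SBM} at critical load.

\section{Overview of results}\label{sec:results}

We first identify the possible normalizations, then treat the two resulting regimes, and finally return to the model of Section~\ref{sec:levy}.

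\subsection{Possible normalizations}

\begin{theorem}\label{thm:norm}
Suppose that $\alpha(t)/b(t)\Rightarrow\xi$, where $\xi$ is nondegenerate. If $\xi$ is bounded, then $b(t)\sim t/\operatorname{ess\,sup}\xi$. If $\xi$ is unbounded, then $b(t)=o(t)$.
\end{theorem}

\subsection{Linear regime}

\begin{theorem}\label{thm:lin}
The fraction $\alpha(t)/t$ converges in distribution if and only if the following hold:
\begin{itemize}
\item[(a)] $p=\lim_{t\to\infty}M_D(t)/M_T(t)$ exists;
\item[(b)] if $0<p<1$, then $T\in\RV_\rho$ for some $\rho\in[0,1]$;
\item[(c)] if $0<p<1$ and $0<\rho<1$, then the law of $D/T$ given $T>t$ converges weakly to a law $H$ on $[0,1]$.
\end{itemize}
The limit $\xi$ has mean $p$. It is constant if $p\in\{0,1\}$ or $\rho=1$, and Bernoulli if $\rho=0$. In case (c) we have $p=\int w^\rho H(\dd w)$ and
\begin{equation}\label{eq:limit}
\E\left[\frac{\lambda\xi}{\lambda\xi+1-\xi}\right]=\frac{p\,\lambda^\rho}{\int(\lambda w+1-w)^\rho\,H(\dd w)},\qquad\lambda>0 .
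\end{equation}
\end{theorem}

In case (c) the conditions say that $(D,U)$ is jointly regularly varying with index $\rho$ and spectral measure $H$.

\begin{corollary}\label{cor:laws}
Every pair $(\rho,H)$ with $0<\rho<1$ and $H\notin\{\delta_0,\delta_1\}$ occurs in case (c), and different pairs give different limit laws. With $H_\pm(x)=\int\max\{\pm(w-x),0\}^\rho H(\dd w)$, the limit has the density
\begin{equation}\label{eq:density}
\frac{p\sin\pi\rho}{\pi}\cdot\frac{x^{-1}(1-x)^{\rho-1}H_-(x)}{H_+(x)^2+2H_+(x)H_-(x)\cos\pi\rho+H_-(x)^2},\qquad0<x<1 .
\end{equation}
\end{corollary}

\begin{remark}
For $H=(1-p)\delta_0+p\delta_1$, formula \eqref{eq:density} is Lamperti's density. His laws therefore arise only when $H$ is concentrated on $\{0,1\}$, that is, when $D$ and $U$ are asymptotically independent. In particular, the arcsine law arises exactly when $\rho=\frac12$ and $H=\frac12(\delta_0+\delta_1)$.
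\end{remark}

\subsection{Sublinear regime}

\begin{theorem}\label{thm:sub}
Let $b(t)=o(t)$.
\begin{itemize}
\item[(i)] If $\alpha(t)/b(t)$ has a nonzero limit $\xi$, then for some $\gamma\in(0,1]$ and $C\in(0,\infty)$,
\begin{equation}\label{eq:necessary}
D\in\RV_\gamma\qquad\text{and}\qquad V(t)\,\varphi_D(1/b(t))\to C .
\end{equation}
Moreover, $1-\E e^{-s\xi}\sim Cs^\gamma$ as $s\downarrow0$.
\item[(ii)] If in the situation of (i) either $\gamma=1$ or $D$ and $U$ are independent, then $U\in\RV_\rho$ for some $\rho\in[0,1]$.
\item[(iii)] Let $U\in\RV_\rho$. Then $\alpha(t)/b(t)$ has a nonzero limit if and only if \eqref{eq:necessary} holds for some such $\gamma$ and $C$ and, when $\rho<1$, the law of $D/b(t)$ given $U>t$ converges weakly.
\end{itemize}
\end{theorem}

The next result shows that the extra hypothesis in (ii) cannot be dropped for any $\gamma<1$. Call a function $\Lambda$ \emph{admissible} if it is holomorphic in a neighborhood of the strip $|\operatorname{Im}z|\le\pi$, is real on the real axis, and satisfies $|\Lambda'-1|\le\frac12$ on the strip.

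\begin{theorem}\label{thm:counter}
Let $0<\gamma<a<1$. There is an $\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$ and every admissible $\Lambda$. The function $b(t)=\exp(\varepsilon\Lambda(\log t))$ is $o(t)$, and there is a pair $(D,U)$ with
\[
\E e^{-sD}=\frac1{1+s^\gamma},\qquad V(t)=1+b(t)^\gamma,
\]
for which $\alpha(t)/b(t)$ converges to the nondegenerate limit $\xi$ given by
\begin{equation}\label{eq:xi}
\E e^{-s\xi}=1-\Big(\frac{s^a}{1+s^a}\Big)^{\gamma/a}.
\end{equation}
One can choose $\Lambda$ so that neither $\log b(t)/\log t$ nor $\log\Pb(U>t)/\log t$ converges.
\end{theorem}

\begin{remark}
The choice $\Lambda(z)=z$ gives $U\in\RV_{\varepsilon\gamma}$, while \eqref{eq:xi} does not involve $\varepsilon$. So even if $U$ has a regularly varying tail, a sublinear limit need not determine its index. This contrasts with Corollary~\ref{cor:laws}.
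\end{remark}

\subsection{The L\'evy model with two regimes}

\begin{corollary}\label{cor:levy}
In the model of Section~\ref{sec:levy}, $\alpha(t)/t$ has a limit law that is not concentrated on $\{0,1\}$ if and only if $\chi_A$ is regularly varying at $0$ with an index $\omega\in(1,2]$ and $\chi_A(\theta)/\chi_B(\theta)\to r\in(0,\infty)$ as $\theta\downarrow0$. The limit is then $Z/(Z+r(1-Z))$, where $Z$ has the $\mathrm{Beta}(1/\omega,1-1/\omega)$ distribution.
\end{corollary}

For $\Pi_A=\Pi_B$ this reduces to the known criterion for the generalized arcsine law of a spectrally one-sided L\'evy process \cite[Chs.\ VI--VII]{Ber}.

\section{Proof of Theorem \ref{thm:norm}}\label{sec:pnorm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
Since $\alpha(t)\le t$, we have $\limsup b(t)/t\le1/\operatorname{ess\,sup}\xi$. This settles the unbounded case. In the bounded case we normalize so that $\operatorname{ess\,sup}\xi=1$. Suppose, for a contradiction, that $b(t_n)\le(1-\eta)^2t_n$ for some $\eta\in(0,1)$ and $t_n\to\infty$. We will find a later time scale on which the $D_i$ obey a law of large numbers, and apply Lemma~\ref{lem:DK} there. Let $N_T$ and $V_T$ be defined like $N$ and $V$, with $T$ in place of $U$.

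Put $d_n=b(t_n)/(1-\eta)$, so that $d_n\le(1-\eta)t_n$ and $\Pb(\alpha(t_n)\ge d_n)\to0$. Consider the cycles that start in $[0,\eta t_n]$ and have $D_i>d_n$. Their number has mean $w_n=V_T(\eta t_n)\Pb(D>d_n)$. Given that there is one, the mean is at most $1+w_n$, as one sees by restarting after the first. So such a cycle exists with probability at least $w_n/(1+w_n)$. Its existence implies $\alpha(t_n)\ge d_n$. Hence $w_n\to0$, and by \eqref{eq:renewal},
\[
V_T(t_n)\,\Pb(D>d_n)\to0 .
\]
Let $\mu_n=M_D(d_n)$. Wald's identity gives $\E\min(\alpha(t_n),d_n)\le V_T(t_n)\mu_n$, so $\liminf V_T(t_n)\mu_n/d_n>0$. As the jumps of $V_T$ are at most $1$, we can choose $t_n'$ such that $k_n=V_T(t_n')$ satisfies $k_n/V_T(t_n)\to\infty$ and $k_n\Pb(D>d_n)\to0$. Then also $d_n/(k_n\mu_n)\to0$.

Truncation at $d_n$ and Chebyshev's inequality now show that $X_{\lfloor xk_n\rfloor}/(k_n\mu_n)\to x$ in probability. By monotonicity this holds locally uniformly in $x\ge0$. Fix $u>0$. By \eqref{eq:renewal}, $N_T(ut_n')/k_n$ is bounded in $L^2$. Since $X_{N_T(t)-1}\le\alpha(t)\le X_{N_T(t)}$, we obtain
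\begin{equation}\label{eq:lln}
\frac{\alpha(ut_n')}{k_n\mu_n}-\frac{N_T(ut_n')}{k_n}\to0\quad\text{in probability.}
\end{equation}
By Helly's theorem we may assume that $V_T(ut_n')/k_n\to c(u)$ for all $u>0$, where $0<c(u)\le1+u$. By \eqref{eq:lln}, every subsequential limit of $N_T(ut_n')/k_n$ is distributed as a multiple of $\xi$. By uniform integrability its mean is $c(u)$. Thus $N_T(ut_n')/k_n\Rightarrow c(u)\xi/\E\xi$.

Now replace $u$ by $\ee/q$. The variable $N_T(t_n'\ee/q)$ is geometric and $k_n\to\infty$, so the nonzero limit $c(\ee/q)\xi/\E\xi$ is exponential for every $q>0$. Lemma~\ref{lem:DK} gives $c(u)=u^\rho$, and $\rho\le1$ because $c(u)\le1+u$. So $\ee^\rho\xi$ is exponential. For $\rho<1$ this is impossible, since $\xi$ is bounded and $\ee^\rho\xi$ would have all exponential moments. For $\rho=1$, comparing the characteristic functions of the logarithms shows that $\xi$ is constant. Both cases contradict our assumptions.
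\end{proof}

\section{Proofs of results on the linear regime}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lin}}]
By Lemmas~\ref{lem:transfer}(a) and~\ref{lem:tauber}, $\alpha(t)/t$ converges in distribution if and only if
\begin{equation}\label{eq:g}
g(\lambda)=\lim_{q\downarrow0}\frac{\varphi_D(\lambda q)}{\varphi(\lambda q,q)}
\end{equation}
exists for all $\lambda>0$, and then $g(\lambda)=\E[\lambda\xi/(\lambda\xi+1-\xi)]$. The function $g$ determines the law of $\xi$, because the expansion of $g(\lambda)/\lambda$ at $\lambda=1$ yields all moments. It is nondecreasing, with $g(0+)=\Pb(\xi=1)$ and $g(1)=\E\xi=\lim_{q\downarrow0}\varphi_D(q)/\varphi_T(q)$. Note also that (a) implies $\varphi_D/\varphi_T\to p$, since $\varphi_Z(q)=q^2\int_0^\infty e^{-qt}M_Z(t)\,\dd t$.

\medskip\noindent\emph{The limits $0$ and $1$.}
From $\varphi_Z(q)=q\int_0^\infty e^{-qx}\Pb(Z>x)\,\dd x$ we get
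\[
\varphi_D(1/t)\ge\frac{M_D(t)}{et},\qquad \varphi_T(1/t)-\varphi_D(1/t)\ge\frac{M_T(t)-M_D(t)}{et},\qquad\varphi_T(1/t)\le\frac{M_T(t)}{t}.
\]
So for $p\in\{0,1\}$, condition (a) is equivalent to $\varphi_D/\varphi_T\to p$, and is therefore necessary for $\alpha(t)/t\Rightarrow p$. Conversely, $f$ takes values in $[0,1]$ and is monotone in $u$. Hence $\varphi_D/\varphi_T\to p\in\{0,1\}$ and \eqref{eq:transform} imply $f(1/t,t)\to p$. By Lemma~\ref{lem:transfer}(a), $\alpha(t)/t\Rightarrow p$.

\medskip\noindent\emph{Necessity.}
Let $\alpha(t)/t\Rightarrow\xi$ with $p=\E\xi\in(0,1)$. Put $h=1/g$, so that $1<h<\infty$. By \eqref{eq:sandwich} and \eqref{eq:g}, all limit points of $\varphi_U(q)/\varphi_D(\lambda q)$ as $q\downarrow0$ lie in $[h(\lambda)-1,h(\lambda)]$. We divide this quotient by the same quotient with $\lambda\mu$ in place of $\lambda$. This gives, for all $\lambda,\mu>0$,
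\begin{equation}\label{eq:osc}
\frac{h(\lambda)-1}{h(\lambda\mu)}\le\liminf_{x\downarrow0}\frac{\varphi_D(\mu x)}{\varphi_D(x)}\le\limsup_{x\downarrow0}\frac{\varphi_D(\mu x)}{\varphi_D(x)}\le\frac{h(\lambda)}{h(\lambda\mu)-1}.
\end{equation}
We claim that $\varphi_D$ is regularly varying, and distinguish two cases.
\begin{itemize}
\item[$\circ$] Let $\Pb(\xi=1)=0$. Then $h(0+)=\infty$, so the ratio of the two outer terms in \eqref{eq:osc} tends to $1$ as $\lambda\downarrow0$. The inner terms do not depend on $\lambda$, so they are equal, positive and finite. This proves the claim.
\item[$\circ$] Let $\Pb(\xi=1)>0$, so that $h$ is bounded. By concavity, every sequence $x_n\downarrow0$ has a subsequence along which $\varphi_D(sx_n)/\varphi_D(x_n)\to k(s)<\infty$ for all $s>0$. The function $k$ is nondecreasing, and $k(0+)>0$ by \eqref{eq:osc} with $\lambda=1$. By \eqref{eq:g},
\[
\varphi(sx_n,qx_n)/\varphi_D(x_n)\to k(s)h(s/q),
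\]
and this limit is nondecreasing in $s$. Thus $k(\lambda q)h(\lambda)\le k(\lambda'q)h(\lambda')$ for $\lambda<\lambda'$, and letting $q\downarrow0$ gives $h(\lambda)\le h(\lambda')$. Since $h$ is nonincreasing, $h\equiv1/p$. Next, $\varphi(s,q)-\varphi_D(s)=\E[e^{-sD}(1-e^{-qU})]$ is nonincreasing in $s$. Hence so is its scaling limit $(1/p-1)k(s)$. It follows that $k\equiv1$, so $\varphi_D$ is slowly varying.
\end{itemize}
By concavity the index $\rho$ of $\varphi_D$ lies in $[0,1]$. As $\varphi_D\sim p\varphi_T$, both $D$ and $T$ are in $\RV_\rho$, and (a) and (b) follow.

Let $0<\rho<1$, and let $\nu_t$ be the law of $(D,U)/t$ divided by $\Pb(T>t)$. For $s,q>0$,
\[
\int(1-e^{-sx-qy})\,\nu_t(\dd x,\dd y)\to\Gamma(1-\rho)\,p\,s^\rho h(s/q).
\]
The measures $(1-e^{-x-y})\nu_t(\dd x,\dd y)$ thus have bounded mass. Their Laplace transforms converge, being differences of these integrals at $(s+1,q+1)$ and $(s,q)$. So $\nu_t$ converges vaguely on $[0,\infty)^2\setminus\{0\}$. Since $\nu_t(x+y>r)\to r^{-\rho}$ for all $r>0$, no mass escapes to infinity, and the limit does not charge $\{x+y=1\}$. The restrictions of $\nu_t$ to $\{x+y>1\}$ therefore converge weakly, which gives (c).

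\medskip\noindent\emph{Sufficiency.}
Assume (a)--(c) with $0<p<1$. Then $\varphi_D(\lambda q)/\varphi_T(q)\to p\lambda^\rho$. If $\rho=0$, then $\varphi(\lambda q,q)\sim\varphi_T(q)$, because it lies between $\varphi_T(q)$ and $\varphi_T(\lambda q)$. So $g\equiv p$, which corresponds to the Bernoulli law. If $\rho=1$, then \eqref{eq:add} gives $\varphi_U\sim(1-p)\varphi_T$ and $g(\lambda)=p\lambda/(p\lambda+1-p)$, which corresponds to $\xi=p$.

If $0<\rho<1$, put $J=(\lambda D+U)/T$ and write
\[
\frac{\varphi(\lambda/t,1/t)}{\Pb(T>t)}=\int_0^\infty\E\big[Je^{-Jr}\,\big|\,T>tr\big]\,\frac{\Pb(T>tr)}{\Pb(T>t)}\,\dd r .
\]
The integrand converges pointwise by (b) and (c). It is dominated by $\max(\lambda,1)e^{-\min(\lambda,1)r}\,\Pb(T>tr)/\Pb(T>t)$. By Karamata's theorem, the integral of this bound converges to the integral of its limit. We may thus pass to the limit, and find
\begin{equation}\label{eq:joint}
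\frac{\varphi(\lambda q,q)}{\varphi_T(q)}\to\int(\lambda w+1-w)^\rho H(\dd w).
\end{equation}
This proves \eqref{eq:limit}. Finally, \eqref{eq:sandwich} shows that the limit in \eqref{eq:joint} lies in $[p\lambda^\rho,p\lambda^\rho+1]$. Letting $\lambda\to\infty$ gives $p=\int w^\rho H(\dd w)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:laws}}]
Let $W$ have law $H$, and let $Z$ be independent of $W$ with $\Pb(Z>t)=t^{-\rho}$ for $t\ge1$. Then $(D,U)=(1+WZ,\,1+(1-W)Z)$ realizes $(\rho,H)$.

The function $g$ in \eqref{eq:limit} determines $p=g(1)$, and it determines $\rho$ through its behavior at $0$. The Taylor coefficients of $p\lambda^\rho/g(\lambda)$ at $\lambda=1$ are $\binom{\rho}{n}\int w^nH(\dd w)$. They determine $H$, since $\binom\rho n\ne0$.

As $g(0+)=0$ and $g(\infty)=1$, there are no atoms at $1$ or $0$. With $\zeta=\xi/(1-\xi)$, analytic continuation of \eqref{eq:limit} gives
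\[
\E\Big[\frac{\zeta}{\zeta+z}\Big]=\frac{p}{\int(w+z(1-w))^\rho H(\dd w)},\qquad z\notin(-\infty,0].
\]
As $z$ approaches $-x/(1-x)$ from above, the denominator tends to $(1-x)^{-\rho}(H_+(x)+e^{\ii\pi\rho}H_-(x))$, locally uniformly in $x\in(0,1)$. This vanishes only if $H=\delta_x$. In that case the singularity has order $\rho<1$, so it carries no atom. Stieltjes inversion now yields \eqref{eq:density}.
\end{proof}

\section{Proof of Theorem \ref{thm:sub}}

By Lemma~\ref{lem:transfer}(b) we may replace $\alpha(t)$ by $S(t)$ throughout. As in Lemma~\ref{lem:tauber}, let $R_t(s,q)=\varphi_D(s/b(t))/\varphi(s/b(t),q/t)$.

\begin{proof}[\textbf{Proof of part (i)}]
Put $n(\sigma)=1-\E e^{-\sigma\xi}$. This function is continuous and strictly increasing, with $n(0)=0$. For small $\sigma>0$, \eqref{eq:wald} gives
\begin{equation}\label{eq:pinch}
n(\sigma)\le\liminf_{t\to\infty}V(t)\varphi_D\Big(\frac\sigma{b(t)}\Big)\le\limsup_{t\to\infty}V(t)\varphi_D\Big(\frac\sigma{b(t)}\Big)\le\frac{n(\sigma)}{1-\sqrt{2n(\sigma)}} .
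\end{equation}
We have no regularity for $b$, so we eliminate it by comparing two values of $\sigma$. Let $I$ be the inverse of $\varphi_D$. Denote by $r_*(\mu)$ and $r^*(\mu)$ the lower and upper limits of $I(\mu y)/I(y)$ as $y\downarrow0$.

Fix $\mu>0$ and $k>1$. For small $x>0$ define $\sigma$ and $\sigma'$ by $n(\sigma)=x$ and $n(\sigma')=\mu x$. Take $x$ so small that the right-hand side of \eqref{eq:pinch} is less than $k$ times the left-hand side, at both $\sigma$ and $\sigma'$. Let $t_v=\inf\{t:V(t)\ge v\}$. The jumps of $V$ are at most $1$, so $V(t_v)\sim v$ as $v\to\infty$. For all large $v$, therefore,
\[
I\Big(\frac{x}{kv}\Big)\le\frac{\sigma}{b(t_v)}\le I\Big(\frac{kx}{v}\Big),\qquad I\Big(\frac{\mu x}{kv}\Big)\le\frac{\sigma'}{b(t_v)}\le I\Big(\frac{k\mu x}{v}\Big).
\]
Dividing and letting $v\to\infty$, we get
\[
r^*(\mu/k^2)\le\sigma'/\sigma\le r_*(\mu k^2).
\]
As $\mu$ and $k$ are arbitrary, the monotone functions $r_*\le r^*$ are positive and finite, and they agree at every continuity point of $r_*$. By the characterization theorem \cite[Thm.\ 1.4.1]{BGT}, $I$ is regularly varying. Its index is at least $1$, by convexity. Hence $D\in\RV_\gamma$ for some $\gamma\in(0,1]$.

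We can now replace $\varphi_D(\sigma/b(t))$ in \eqref{eq:pinch} by $\sigma^\gamma\varphi_D(1/b(t))$. Letting $\sigma\downarrow0$ shows that $V(t)\varphi_D(1/b(t))$ has a limit $C\in(0,\infty)$, and that $n(\sigma)\sim C\sigma^\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of part (ii)}]
Every sequence $t_n\to\infty$ has a subsequence along which $V(t_nu)/V(t_n)\to c(u)$ for all $u>0$, with $0<c(u)\le1+u$. By \eqref{eq:necessary}, $b(t_nu)/b(t_n)\to c(u)^{1/\gamma}$. Hence \eqref{eq:transform} and dominated convergence give
\[
R_{t_n}(s,q)\to1-\E\exp\big(-s\,c(\ee/q)^{1/\gamma}\xi\big).
\]
On the other hand, \eqref{eq:renewal} gives $V(t_n)\varphi_U(q/t_n)\to1/m(q)$, where $m(q)=\E c(\ee/q)$. Our hypothesis makes \eqref{eq:add} available, so the same limit equals $1-1/(1+Cm(q)s^\gamma)$.

Let $Z_\gamma$ have Laplace transform $e^{-s^\gamma}$, and put $Z=\ee Z_\gamma^\gamma$. We have shown that $c(\ee/q)\xi^\gamma$ is distributed as $Cm(q)Z$. Also,
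\[
\E Z^{\ii\theta}=\frac{\Gamma(1+\ii\theta)\Gamma(1-\ii\theta)}{\Gamma(1-\ii\gamma\theta)}\neq0 .
\]
By Lemma~\ref{lem:DK}, $c(u)=u^\rho$ with an exponent $\rho\in[0,1]$ that does not depend on the subsequence. So $V$ is regularly varying, and $U\in\RV_\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of part (iii)}]
By (i) we may assume \eqref{eq:necessary}. Then $b(tu)/b(t)\to u^{\rho/\gamma}$. By \eqref{eq:wald}, $S(t)/b(t)$ is tight and does not tend to $0$. By Lemma~\ref{lem:tauber}, a nonzero limit thus exists if and only if $R_t(s,q)$ converges for all $s,q>0$. The quotient $\varphi_D(s/b(t))/\varphi_U(q/t)$ has a positive finite limit. For $\rho=1$ the convergence of $R_t$ therefore follows from \eqref{eq:add}.

For $\rho<1$ it is equivalent to the convergence of the bounded quantities
\begin{equation}\label{eq:cond}
\frac{\varphi(s/b(t),q/t)-\varphi_D(s/b(t))}{\Pb(U>t)}=\int_0^\infty qe^{-qu}k_t(s,u)\,\dd u,\qquad k_t(s,u)=\frac{\E[e^{-sD/b(t)};\,U>tu]}{\Pb(U>t)} .
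\end{equation}
If the conditional laws converge, then $k_t(s,u)$ converges for each $u$. It is dominated by $k_t(0,u)$, for which limit and integral can be interchanged by Karamata's theorem. So \eqref{eq:cond} converges.

Conversely, let \eqref{eq:cond} converge for all $s,q>0$. By the continuity theorem for Laplace transforms, the concave functions $u\mapsto\int_0^uk_t(s,v)\,\dd v$ converge. Hence $k_t(s,u)$ converges for all but countably many $u$. Choose one $u_0$ that works for every rational $s>0$. Then the law of $D/b(t)$ given $U>tu_0$ converges on $[0,\infty]$. Since $b(tu_0)/b(t)\to u_0^{\rho/\gamma}$, so does the law of $D/b(t)$ given $U>t$. No mass escapes to infinity, because \eqref{eq:necessary} gives $\limsup_t\Pb(D>Kb(t))/\Pb(U>t)=O(K^{-\gamma})$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}

The idea is to prescribe the law of $S(u)$ for every $u$ and to solve \eqref{eq:transform} for the joint transform of $(D,U)$. The difficulty is to show that the solution is the transform of a positive measure.

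\begin{proof}[\textbf{Proof of Theorem \ref{thm:counter}}]
Put $\kappa=\gamma/a\in(0,1)$, $\delta=a\varepsilon$ and $G=-\log\ee$. Define
\[
\lambda(z)=e^{-\delta\Lambda(-z)},\qquad \Psi(\sigma,z)=\frac1{\E\big[(\sigma+\lambda(z+G))^{-\kappa}\big]},\qquad\Phi(s,q)=\Psi(s^a,\log q).
\]
Steps 1--3 show that for small $\delta$ the function $\Phi$ is the Laplace exponent of a bivariate subordinator. Let $a_0=\max(a,\frac12)$, and let $\Sigma$ be the closed sector $|\arg\sigma|\le a_0\pi$, including $0$. Powers and logarithms are principal. The required smallness of $\delta$ and the implied constants in Steps 1 and 2 depend only on $\kappa$ and $a_0$.

\medskip\noindent\emph{Step 1: estimates.}
Let $z=x+\ii\theta$ with $|\theta|\le\pi$, and let $\sigma\in\Sigma$. Put
\[
w=\frac{\sigma}{\lambda(x)},\qquad m(w)=\frac{|w|}{1+|w|},\qquad Q=\frac{\lambda(z+G)}{\lambda(x)} .
\]
Admissibility gives $|\log Q|\le\frac32\delta(|G|+\pi)$ and $|\arg Q|\le\frac32\delta\pi$. Take $\delta$ so small that the last bound is at most $\theta_0=(1-a_0)\pi/2$. For $0\le v\le1$ the angle between $w$ and $Q^v$ is then at most $\pi-\theta_0$. Consequently $w+Q^v\in\Sigma$ and $|w+Q^v|\ge c_0(|w|+|Q|^v)$, where $c_0=\sin(\theta_0/2)$. The random function
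\[
L(w)=\log(w+Q)-\log(w+1)=\log Q\int_0^1\frac{Q^v}{w+Q^v}\,\dd v
\]
therefore satisfies
\begin{equation}\label{eq:L}
|L(w)|\le c_0^{-1}|\log Q|,\qquad|L(w)-L(0)|\le c_0^{-1}\,m(w)\,|\log Q|\,e^{|\log Q|}.
\end{equation}
In this notation,
\begin{equation}\label{eq:Psi}
\Psi(\sigma,z)=\frac{\lambda(x)^\kappa(w+1)^\kappa}{\E e^{-\kappa L(w)}},\qquad \partial_z\Psi(\sigma,z)=\kappa\delta\,\lambda(x)^\kappa(w+1)^{\kappa-1}\,\Xi_z(w),
\end{equation}
where
\[
\Xi_z(w)=\frac{\E\big[\Lambda'(-z-G)\,Q\,e^{-(\kappa+1)L(w)}\big]}{\big(\E e^{-\kappa L(w)}\big)^2}.
\]
Since $\E e^{|G|/2}<\infty$, the bounds \eqref{eq:L} yield, for small $\delta$ and uniformly in $z$ and $w$,
\begin{equation}\label{eq:est}
\begin{aligned}
\E e^{-\kappa L(0)}&=1+O(\delta),&\qquad\E e^{-\kappa L(w)}&=\E e^{-\kappa L(0)}+O(\delta\,m(w)),\\
\Xi_z(0)&=\E\Lambda'(-z-G)+O(\delta),&\Xi_z(w)&=\Xi_z(0)+O(\delta\,m(w)).
\end{aligned}
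\end{equation}
In particular, the denominator of $\Psi$ does not vanish. The same bounds justify differentiation under the expectation. They also show that $\Psi$ and $\partial_z\Psi$ are continuous on $\Sigma\times\{|\operatorname{Im}z|\le\pi\}$, and holomorphic in each variable on the interior of its domain.

\medskip\noindent\emph{Step 2: positivity.}
The jump of $q\mapsto\Psi(\sigma,\log q)$ across the negative axis is described by
\[
\Delta(\sigma,x)=\frac{\Psi(\sigma,x+\ii\pi)-\Psi(\sigma,x-\ii\pi)}{2\pi\ii}=\kappa\delta\,\lambda(x)^\kappa(w+1)^{\kappa-1}\,\Xi(w),\qquad \Xi(w)=\frac1{2\pi}\int_{-\pi}^{\pi}\Xi_{x+\ii\theta}(w)\,\dd\theta .
\]
By conjugate symmetry, $\Xi(w)$ is real for $w\ge0$. Since $\operatorname{Re}\Lambda'\ge\frac12$, \eqref{eq:est} shows that $\Xi$ is bounded, that $\operatorname{Re}\Xi\ge\frac14$ for small $\delta$, and that $\arg\Xi(w)=O(\delta\,m(w))$. In particular, $\Delta(\sigma,x)>0$ for $\sigma\ge0$.

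On the ray $\arg w=a_0\pi$ we have $m(w)\sin(a_0\pi)\le\arg(w+1)\le\pi$. For small $\delta$ it follows that, on this ray,
\[
-(1-\kappa)\arg(w+1)+\arg\Xi(w)\in[-\pi,0].
\]
Thus $\operatorname{Im}\Delta(\cdot,x)\le0$ on the boundary of the sector $0\le\arg\sigma\le a_0\pi$. As $\Delta(\cdot,x)$ vanishes at infinity, the maximum principle extends this inequality to the whole sector.

We now use the following fact \cite[Cor.\ 7.4]{SSV}. Suppose that a function is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$ with a limit at $0$, and has nonpositive imaginary part in the upper half-plane. Then it is a Stieltjes function, and hence completely monotone. This applies to $s\mapsto\Delta(s^a,x)$. So there are finite positive measures $\mu_r$ on $[0,\infty)$ with
\[
\Delta(s^a,\log r)=\int e^{-sy}\mu_r(\dd y),\qquad s\ge0,\ r>0 .
\]
They are weakly continuous in $r$, because their transforms are continuous in $r$.

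\medskip\noindent\emph{Step 3: the L\'evy measure.}
Fix $s\ge0$ and put $\sigma=s^a$. We have $\lambda(x)=O(e^{3\delta x/2})$ as $x\to\infty$, and $\lambda(x)=O(e^{\delta x/2})$ as $x\to-\infty$. By \eqref{eq:Psi}, $\Phi(s,q)=o(|q|)$ as $q\to\infty$ in the slit plane. Monotone convergence gives $\Psi(\sigma,x)\to\sigma^\kappa=s^\gamma$ as $x\to-\infty$. Integrating the bound $\partial_z\Psi=O(\lambda(x)^\kappa)$, we obtain $\Phi(s,q)-s^\gamma=O(|q|^{\kappa\delta/2})$ as $q\to0$.

We may therefore apply Cauchy's formula to $(\Phi(s,q)-s^\gamma)/q$ on a keyhole contour around the negative axis. For $q>0$ it gives
\begin{equation}\label{eq:cauchy}
\Phi(s,q)-s^\gamma=\int_0^\infty\frac{q\,\Delta(s^a,\log r)}{r(r+q)}\,\dd r=\int e^{-sy}(1-e^{-qv})\,\nu(\dd y,\dd v),
\end{equation}
where $\nu$ is the positive measure on $[0,\infty)\times(0,\infty)$ defined by
\[
\nu(\dd y,\dd v)=\Big(\int_0^\infty e^{-rv}\mu_r(\dd y)\,\dd r\Big)\dd v .
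\]
Subtracting \eqref{eq:cauchy} from its version for $s=0$, we get
\[
s^\gamma+\Phi(0,q)-\Phi(s,q)=\int(1-e^{-sy})(1-e^{-qv})\,\dd\nu .
\]
By \eqref{eq:Psi} and \eqref{eq:est}, $\Phi(s,q)-\Phi(0,q)=O(\lambda(\log q)^{\kappa-1})$, which tends to $0$ as $q\to\infty$. Hence $\int(1-e^{-sy})\,\dd\nu=s^\gamma$. Adding this to \eqref{eq:cauchy} gives
\[
\Phi(s,q)=\int(1-e^{-sy-qv})\,\nu(\dd y,\dd v).
\]
So $\Phi$ is the Laplace exponent of a bivariate subordinator without killing, and $\Phi(s,0)=s^\gamma$.

\medskip\noindent\emph{Step 4: the pair $(D,U)$.}
Let $(D,U)$ be the value of this subordinator at an independent unit exponential time. Then $\varphi=\Phi/(1+\Phi)$ and $\E e^{-sD}=1/(1+s^\gamma)$. Both coordinates are positive, because $\Phi(s,0)$ and $\Phi(0,q)$ are unbounded. Since $\lambda(-\log u)=b(u)^{-a}$,
\[
\frac1{\varphi(s,q)}=1+\frac1{\Phi(s,q)}=\int_0^\infty qe^{-qu}\Big(1+\big(s^a+b(u)^{-a}\big)^{-\kappa}\Big)\dd u .
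\]
Comparison with \eqref{eq:transform} gives the exact formula
\begin{equation}\label{eq:exact}
f(s,u)=\frac{s^\gamma}{1+s^\gamma}\Big(1+\big(s^a+b(u)^{-a}\big)^{-\kappa}\Big),\qquad s,u>0 .
\end{equation}
Dividing by $\varphi_D(s)$ and letting $s\downarrow0$, we find from \eqref{eq:f} that $V(u)=1+b(u)^\gamma$. Replacing $s$ by $s/b(u)$ in \eqref{eq:exact} shows that $S(u)/b(u)\Rightarrow\xi$, with $\xi$ as in \eqref{eq:xi}. This limit has infinite mean, so it is nondegenerate. For $\varepsilon<\frac23$ we have $b(t)=o(t)$, and Lemma~\ref{lem:transfer}(b) gives $\alpha(t)/b(t)\Rightarrow\xi$.

\medskip\noindent\emph{Step 5: an oscillating exponent.}
Take
\[
\Lambda(z)=z\Big(1+\tfrac1{50}\sin\log(z^2+16)\Big).
\]
On the strip we have $\operatorname{Re}(z^2+16)>6$. Hence $|\operatorname{Im}\log(z^2+16)|<\pi/2$ and $|z^2/(z^2+16)|<4$. It follows that $|\Lambda'-1|\le\frac9{50}\cosh\frac\pi2<\frac12$, so $\Lambda$ is admissible.

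As $\Lambda(x)/x$ oscillates, neither $\log b(t)/\log t$ nor $\log V(t)/\log t$ converges. By \eqref{eq:renewal}, $V(t)$ is within constant factors of $1/\varphi_U(1/t)$, and thus of $t/M_U(t)$. If $\log\Pb(U>t)/\log t$ had a limit $-\rho\in[-\infty,0]$, then $\log V(t)/\log t$ would tend to $\min(\rho,1)$. So it has no limit.
\end{proof}

\begin{remark}
Steps 1--3 need only that $\delta=a\varepsilon$ is small. We may therefore take $\kappa=\frac12$, $\varepsilon=1$, $a$ small, and the admissible function $\Lambda(z)=z+\frac1{50}(\sin z-\log(z^2+16))$. Then $b(t)$ is of order $t/(\log t)^{1/25}=o(t)$, so Step 4 applies, and $b$ and $V$ are not regularly varying. The converse thus fails already within a logarithmic factor of the linear regime.
\end{remark}

\section{Proof of the result on the L\'evy model}\label{sec:plevy}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:levy}}]
The process started at $0$ and killed on entering $B$ has $s$-resolvent density $e^{-\psi_A(s)x}$ at the point $-x<0$; see \cite[Cor.\ 8.8]{Kyp}. From a point $y>0$, the return time to $0$ has Laplace transform $e^{-\psi_B(q)y}$. The compensation formula thus gives
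\[
\varphi(s,q)=1-\int_0^\infty e^{-\psi_A(s)x}\int_{(x,\infty)}e^{-\psi_B(q)(y-x)}\,\Pi_A(\dd y)\,\dd x=\frac{s-\chi_A(\psi_B(q))}{\psi_A(s)-\psi_B(q)} .
\]
In terms of the increasing function $j(\theta)=\chi_A(\theta)/\theta$, we have $\varphi_D=j\circ\psi_A$ and $\varphi_U=j\circ\psi_B$.

Suppose that there is a limit law not concentrated on $\{0,1\}$. By Theorem~\ref{thm:lin}, $0<p<1$ and $\varphi_D(s)=s/\psi_A(s)$ is regularly varying with an index $\rho>0$. Since $\chi_A(\theta)/\theta^2$ is nonincreasing, $\psi_A(s)=O(\sqrt s)$ as $s\downarrow0$, and so $\rho\le\frac12$. Hence $\chi_A$ is regularly varying with index $\omega=1/(1-\rho)\in(1,2]$. Letting $\lambda\downarrow0$ in \eqref{eq:joint} and using \eqref{eq:sandwich}, we find
\[
\frac{\varphi_U(q)}{\varphi_D(q)}\to\frac1p\int(1-w)^\rho H(\dd w)\in(0,\infty).
\]
As $j$ has the positive index $\omega-1$, the quotient $\psi_B/\psi_A$ has a positive finite limit. The same is then true of $\chi_A/\chi_B$.

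Conversely, the stated conditions give $\chi_A(\psi_B(q))\sim rq$ and $\psi_B\sim r^{1/\omega}\psi_A$. For $\lambda\neq r$ the limit \eqref{eq:g} therefore exists and equals $g_1(\lambda/r)$, where
\[
g_1(\lambda)=\frac{\lambda-\lambda^{1-1/\omega}}{\lambda-1}.
\]
This extends to $\lambda=r$, because \eqref{eq:transform} is monotone in $s$. The beta variable $Z$ satisfies $\E(\lambda Z+1-Z)^{-1}=\lambda^{-1/\omega}$. Hence $g_1(\lambda)=\E[\lambda Z/(\lambda Z+1-Z)]$, which identifies the limit.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:transfer}
(a) We have $\alpha(t)/t\Rightarrow\xi$ if and only if $S(t)/t\Rightarrow\xi/(1-\xi)$ on $[0,\infty]$.

\noindent(b) Let $b(t)=o(t)$. If one of $\alpha(t)/b(t)$ and $S(t)/b(t)$ converges in distribution to a finite limit, then the other converges to the same limit.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:transfer}}]
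For $0<x<1$ and $u=(1-x)t$, \eqref{eq:switch} states that $\alpha(t)/t\ge x$ if and only if $S(u)/u\ge x/(1-x)$. This proves (a).

In (b) we have $b=b(t)\to\infty$, because $\alpha(t)$ and $S(t)$ tend to infinity. In either case $S(t)/t\to0$ in probability, by (a). So \eqref{eq:wald} gives $V(t)\varphi_D(1/t)\to0$. It follows from \eqref{eq:switch} that $\alpha(t)\le S(t)$, and that $S(t-x)\le\alpha(t)$ whenever $\alpha(t)<x\le t$. Take $x=Kb$ and use \eqref{eq:f} and the subadditivity of $V$. For large $t$,
\[
0\le\E e^{-s\alpha(t)/b}-\E e^{-sS(t)/b}\le e^{-sK}+f(s/b,t)-f(s/b,t-Kb)\le e^{-sK}+\varphi_D(s/b)V(Kb).
\]
By concavity, the last term is at most $\max(1,sK)\,\varphi_D(1/(Kb))V(Kb)$, which tends to $0$. Now let $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tauber}
Suppose that $b(tu)/b(t)\to u^\beta$ for all $u>0$, where $\beta\ge0$. Then $S(t)/b(t)$ converges in distribution on $[0,\infty]$ if and only if
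\[
R_t(s,q)=\frac{\varphi_D(s/b(t))}{\varphi(s/b(t),q/t)}
\]
converges for all $s,q>0$. If $S(t)/b(t)\Rightarrow\zeta$, then $R_t(s,q)\to1-\E\exp(-s(\ee/q)^\beta\zeta)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tauber}}]
By \eqref{eq:transform}, $R_t(s,q)=\int_0^\infty qe^{-qu}f(s/b(t),tu)\,\dd u$. If $S(t)/b(t)\Rightarrow\zeta$, then $S(tu)/b(t)\Rightarrow u^\beta\zeta$, and dominated convergence gives the stated limit.

Conversely, $u\mapsto f(s/b(t),tu)$ is a distribution function with Laplace--Stieltjes transform $R_t(s,\cdot)$. If these transforms converge, then by the continuity theorem \cite[Section XIII.1]{Fel} the distribution functions converge at all but countably many $u$. Choose one $u_0>0$ that works for every rational $s>0$. Then $S(tu_0)/b(t)$ converges in distribution on $[0,\infty]$, and hence so does $S(tu_0)/b(tu_0)$.
\end{proof}

The last lemma isolates the argument behind the converse theorem of Darling and Kac \cite{DK}.

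\begin{lemma}\label{lem:DK}
Let $c:(0,\infty)\to(0,\infty)$ be nondecreasing with $c(1)=1$. Let $\zeta\ge0$ and $Z>0$ be random variables, with $\E Z^{\ii\theta}\ne0$ for all real $\theta$. Suppose that for every $q>0$ there is a constant $m(q)>0$ such that $c(\ee/q)\zeta$ is distributed as $m(q)Z$. Then $c(u)=u^\rho$, where $\rho\ge0$ is determined by the laws of $\zeta$ and $Z$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:DK}}]
Necessarily $\zeta>0$ almost surely, and
\[
\E\big(c(\ee/q)/m(q)\big)^{\ii\theta}\;\E\zeta^{\ii\theta}=\E Z^{\ii\theta}\ne0 .
\]
So the law of $c(\ee/q)/m(q)$ does not depend on $q$. Two nondecreasing functions of $\ee$ with the same law agree almost everywhere. The right-continuous version of $c$ therefore satisfies $c(u/q)/m(q)=c(u)/m(1)$ for all $u,q>0$. Being monotone, it is a multiple of a power. In particular it is continuous, so it coincides with $c$, and $c(u)=u^\rho$. Finally, the identity $|\Gamma(1+\ii\rho\theta)|=|\E Z^{\ii\theta}|/|\E\zeta^{\ii\theta}|$ determines $\rho$.
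\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Aki} {\sc T. Akimoto} (2023). Statistics of the number of renewals, occupation times and correlation in ordinary, equilibrium and aging alternating renewal processes. arXiv:2306.00359.

\bibitem{BMS} {\sc P. Becker-Kern, M. M. Meerschaert and H.-P. Scheffler} (2004). Limit theorems for coupled continuous time random walks. {\em Ann. Probab.} 32, 730--756.

\bibitem{Ber} {\sc J. Bertoin} (1996). {\em L\'evy Processes}. Cambridge University Press.

\bibitem{BGT} {\sc N. H. Bingham, C. M. Goldie and J. L. Teugels} (1987). {\em Regular Variation}. Cambridge University Press.

\bibitem{DK} {\sc D. A. Darling and M. Kac} (1957). On occupation times for Markoff processes. {\em Trans. Amer. Math. Soc.} 84, 444--458.

\bibitem{Fel} {\sc W. Feller} (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd edition. Wiley.

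\bibitem{JKMS} {\sc A. Jurlewicz, P. Kern, M. M. Meerschaert and H.-P. Scheffler} (2012). Fractional governing equations for coupled random walks. {\em Comput. Math. Appl.} 64, 3021--3036.

\bibitem{Kes} {\sc H. Kesten} (1962). Occupation times for Markov and semi-Markov chains. {\em Trans. Amer. Math. Soc.} 103, 82--112.

\bibitem{Kyp} {\sc A. E. Kyprianou} (2014). {\em Fluctuations of L\'evy Processes with Applications}, 2nd edition. Springer.

\bibitem{Lam} {\sc J. Lamperti} (1958). An occupation time theorem for a class of stochastic processes. {\em Trans. Amer. Math. Soc.} 88, 380--387.

\bibitem{SSV} {\sc R. L. Schilling, R. Song and Z. Vondra\v{c}ek} (2012). {\em Bernstein Functions}, 2nd edition. De Gruyter.

\bibitem{SY} {\sc T. Sera and K. Yano} (2019). Multiray generalization of the arcsine laws for occupation times of infinite ergodic transformations. {\em Trans. Amer. Math. Soc.} 372, 3191--3209.

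\bibitem{SBM} {\sc N. J. Starreveld, R. Bekker and M. Mandjes} (2016). Occupation times of alternating renewal processes with L\'evy applications. arXiv:1602.05131.

\bibitem{SH} {\sc P. Straka and B. I. Henry} (2011). Lagging and leading coupled continuous time random walks, renewal times and their joint limits. {\em Stochastic Process. Appl.} 121, 324--336.

\bibitem{Tak59} {\sc L. Tak\'acs} (1959). On a sojourn time problem in the theory of stochastic processes. {\em Trans. Amer. Math. Soc.} 93, 531--540.

\bibitem{Tak74} {\sc L. Tak\'acs} (1974). Sojourn time problems. {\em Ann. Probab.} 2, 420--431.

\bibitem{Wat} {\sc S. Watanabe} (1995). Generalized arc-sine laws for one-dimensional diffusion processes and random walks. {\em Proc. Sympos. Pure Math.} 57, 157--172.

\end{thebibliography}}

\end{document}
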